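# Giant Steps Revisited: A Short Proof and a Correction of the Staircase Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dandi, Krzakala, Loureiro, Pesce and Stephan describe which directions of a Gaussian multi-index target a two-layer network learns in a few large-batch gradient steps. We give an elementary proof of this description, in corrected form. First, one conditioning lemma replaces their concentration analysis. It yields both of their single-step theorems, up to a necessary correction of the width, and reduces many steps to a polynomial recursion. The negative half of their main theorem, the staircase theorem, follows at full strength. Second, we show that the positive half is false as stated: for an explicit cubic target it fails for every polynomial activation, width and learning rate. Finally, we prove that half at the announced time under a non-cancellation condition, and for every polynomial target after a dimension-free delay when the activation is generic of high degree.

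## 1. Introduction

A trained neural network differs from a kernel method because its first layer moves. The Gaussian multi-index model is a standard test of what this motion achieves. Inputs are $z\sim\mathcal N(0,I_d)$, and labels are
$$f^\star(z)=g^\star(\langle w_1^\star,z\rangle,\dots,\langle w_r^\star,z\rangle),$$
where the orthonormal vectors $w_j^\star$ span a subspace $V^\star$ of fixed dimension. The learner is
$$\hat f(z)=\sum_{i=1}^p b_i\,\sigma(\langle w_i,z\rangle),\qquad b_i=a_i/\sqrt p .$$
One asks which part of $V^\star$ the matrix $W^t$, with rows $w_i^t$, has found after $t$ gradient steps.

The main result of Dandi et al. (2024), hereafter DKLPS, is their Theorem 7. It attaches to the target a chain of subspaces $U_0\subseteq U_1\subseteq\dots\subseteq V^\star$. For polynomials with $\deg\sigma\ge\deg g^\star$ and batches of size $n=\Theta(d)$, it makes two claims.

- **(A)** If $p>\dim U_t$, then for almost every $a$ the least singular value of $W^t$ on $U_t$ stays bounded below as $d\to\infty$.
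- **(B)** Every overlap of a neuron with $V^\star\cap U_t^\perp$ is $O(\operatorname{polylog}(d)/\sqrt d)$.

Our aim is a simple proof of this theorem. Claim (A) turns out to be false, so the statement cannot be proved word for word. We prove (B) in full and a corrected form of (A).

## 2. Summary of main results

### 2.1 A single gradient step

The gradient of a neuron is an average of vectors $h(z)z$, where $h$ depends on a bounded number of coordinates. Given those coordinates, the rest of the gradient is exactly Gaussian. We therefore only need to concentrate averages of independent scalars.

This removes the Orlicz norms, the decoupling of U-statistics and the spike-plus-bulk decomposition used by DKLPS. Their single-step results, Theorems 4 and 5, follow in a few lines (Theorem 1).

### 2.2 Learning over many iterations

The same observation shows that the overlaps follow a polynomial recursion. All remaining questions concern this recursion, which separates the probability from the algebra. In DKLPS the two are interleaved in a four-part induction.

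- Claim (B) always holds, and (A) holds exactly when a polynomial matrix has full rank at one point (Theorem 2, parts 1 and 2).
- Claim (A) can fail because of the time, the width or the activation (Proposition 3).
- With $p\ge2\dim U_t$, claim (A) holds when the lowest-order terms of the recursion do not cancel. For generic activations of high degree, it holds for every target after a bounded delay (Theorem 2, part 3).

We do not treat the results of DKLPS on training the second layer.

**Other related works —** Tracking overlaps goes back to Saad and Solla (1995). Gaussian conditioning is standard (Bayati and Montanari, 2011), and DKLPS use it on one term after decoupling. Deterministic recursions for algorithms with fresh batches appear in Chandrasekher et al. (2021) and Arnaboldi et al. (2024). A single large step was studied by Ba et al. (2022) and Damian et al. (2022), and two steps at linear width by Moniri and Hassani (2026).

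Closest to our rank argument is Abbe et al. (2022), on Boolean staircases. From it we take the strategy of showing that a polynomial determinant is nonzero at a convenient choice of parameters, activation included. Chen and Ge (2024) observe that the activation can obstruct learning on Gaussian data. Their positive result assumes that an auxiliary flow is not trapped in a subspace, a condition akin to our Definition 2. Expanding iterations over trees is due to Butcher (1963), and the commutator computation in Appendix A.5 is classical in control theory (Jurdjevic and Kupka, 1985). We know of no other proof of the staircase theorem, and of no earlier counterexample to its timing.

## 3. Statement of main theoretical results

### 3.1 Preliminaries

**Hermite expansion —** Let $G\sim\mathcal N(0,1)$, let $\mathrm{He}_k$ be the monic Hermite polynomials, and let $\mu_k=\mathbb E[\sigma(G)\mathrm{He}_k(G)]$. For polynomial $\sigma$, put
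$$c_k(q)=\mathbb E\,\sigma^{(k)}(\sqrt q\,G)=\sum_{j\ge0}\frac{\mu_{k+2j}}{j!}\Big(\frac{q-1}{2}\Big)^j. \tag{1}$$
The second form follows from $\mathrm{He}_k'=k\,\mathrm{He}_{k-1}$ and $\mathbb E\,e^{x\sqrt qG-x^2/2}=e^{(q-1)x^2/2}$.

We encode the target by
$$F(x)=\mathbb E f^\star(z+x)=\sum_{k\ge0}F_k(x),$$
with $F_k$ homogeneous of degree $k$. Concretely, $F$ is the Hermite expansion of $f^\star$ with each $\mathrm{He}_k(z_j)$ replaced by $x_j^k$. If $\Pi$ is the projection on $V^\star$, then $F_k=F_k\circ\Pi$.

**High probability —** This means probability at least $1-Ce^{-c\log^2d}$. We write $Y=\tilde O(\delta)$ if $\|Y\|\le C\delta\log^Cd$ with high probability.

### 3.2 Setting and assumptions

We use the training procedure of DKLPS throughout.

**Assumption 1 (Training).** The width $p$ is even, and $i'=p+1-i$ is the *twin* of $i$. For $i\le p/2$, draw independently $pb_i\sim\mathrm{Unif}[-1,1]$ and $w_i^0\sim\mathrm{Unif}(\mathbb S^{d-1})$. Set $b_{i'}=-b_i$ and $w_{i'}^0=w_i^0$. Each step uses $n$ fresh samples:
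$$w_i^{t+1}=w_i^t+\frac{\eta b_i}{n}\sum_{\nu=1}^nh_i(z^\nu)z^\nu,\qquad h_i(z)=\sigma'(\langle w_i^t,z\rangle)\big(f^\star(z)-\hat f(z)\big). \tag{2}$$

### 3.3 Single gradient step

The leap index $\ell$ is the least $k\ge1$ with $F_k\ne0$. The space $V_\ell=\operatorname{span}\{\nabla F_\ell(x):x\in V^\star\}$ is the span of the higher-order singular vectors of the $\ell$-th Hermite tensor.

**Theorem 1.** *Let $\sigma$ be locally Lipschitz, let $\sigma'$ and $g^\star$ have polynomial growth, and let $\mathbb Ef^\star=0$. The following hold for each neuron, with constants independent of $p$.*

1. *For all $\eta$ and $n$,*
$$\|\Pi w_i^1\|/\|w_i^1\|=\tilde O\big(d^{-1/2}+\sqrt{n/d^\ell}\,\big).$$
2. *Let $\mu_\ell\neq0$, $n=\Omega(d^\ell)$ and $\eta=pd^{(\ell-1)/2}$. Then $\|(I-\Pi)w_i^1\|\le C$ with high probability, and*
$$\Pi w_i^1=Y_i+\tilde O(d^{-1/2}),\qquad Y_i=pb_i\,\mu_\ell\nabla F_\ell(G_i).$$
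*Here the $G_i=G_{i'}$ are standard Gaussian on $V^\star$, independent across pairs and of $b$. Almost surely, the $Y_i$ are nonzero and span a subspace of $V_\ell$ of dimension $\min(p/2,\dim V_\ell)$.*

Part 1 with $n=O(d^{\ell-\delta})$ implies DKLPS Theorem 4. Part 2 gives their Theorem 5, with the alignment bounded below by $c\,\mathbf 1\{\|Y_i\|\ge c'\}$ for small constants $c,c'>0$. It also shows that their spanning condition $p\ge\dim V_\ell$ must read $p\ge2\dim V_\ell$.

### 3.4 Learning with many steps

From now on $\sigma$ and $g^\star$ are polynomials, and $D=\deg g^\star$.

**Definition 1 (Staircase subspaces, DKLPS).** Let $U_0=\{0\}$. With $z^\perp$ standard Gaussian on $U_t^\perp$, let
$$U_{t+1}=U_t\oplus\operatorname{span}\{\mathbb E\,\nabla_{z^\perp}f^\star(x+z^\perp):x\in U_t\}.$$

Let $B_k$ be the symmetric $(k-1)$-linear map with $B_k(x,\dots,x)=\nabla F_k(x)$. A *tree* $\tau$ is a root with a list of subtrees $\tau_1,\dots,\tau_{k-1}$, where $1\le k\le D$. It carries the vector
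$$v_\tau=B_k(v_{\tau_1},\dots,v_{\tau_{k-1}}).$$
A single vertex has height one and carries the constant vector $\nabla F_1$. Lemma 2 shows that $U_t$ is spanned by the $v_\tau$ of height at most $t$. The number of vertices $|\tau|$ of such a tree is at most
$$N_t=1+(D-1)+\dots+(D-1)^{t-1}.$$

**Definition 2 (Leading terms).** Fix $T\ge t$. The *order* $o(u)\le N_t$ of a nonzero $u\in U_t$ is the least $|\tau|$ among trees of height at most $T$ with $\langle u,v_\tau\rangle\ne0$. For an array of reals $\lambda=(\lambda_{s,k})$, define
$$x^0=0,\qquad x^{s+1}=x^s+\sum_{k=1}^D\lambda_{s,k}\nabla F_k(x^s). \tag{3}$$
Let $P_u(\lambda)$ be the homogeneous part of degree $o(u)$ of the polynomial $\langle u,x^T(\lambda)\rangle$. The pair $(\sigma,f^\star)$ is *regular at time $t$* if, for $T=t$ and $\lambda_{s,k}=\mu_k$, we have $P_u(\lambda)\ne0$ for all nonzero $u\in U_t$.

**Theorem 2.** *Fix $\eta>0$, $p$ and $T\ge t$. Let $n=\Theta(d)$, $\gamma=d/n$ and $R=\dim U_t$.*

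1. *For every unit $u\in V^\star\cap U_t^\perp$ and every $i$, we have $\langle w_i^t,u\rangle=\tilde O(d^{-1/2})$.*
2. *If $R\geq1$, there is a function $X_{t,T}(a,\gamma)\ge0$, not otherwise depending on $d$ or $n$, such that*
$$\inf_{u\in U_t,\ \|u\|=1}\|W^Tu\|=X_{t,T}+\tilde O(d^{-1/2}).$$
*For each $\gamma$, either $X_{t,T}>0$ almost surely, or $X_{t,T}=0$ for all $a$.*
3. *If $p\ge2R\geq 2$, then $X_{t,T}>0$ almost surely in each of the following cases.*
   - *(a) $T=t$, and $(\sigma,f^\star)$ is regular at time $t$.*
   - *(b) $f^\star$ is arbitrary, $T\ge N_t$, and $\sigma$ has degree $L\ge(D+1)RT+3$, with coefficients outside a proper algebraic set. This set may depend on $g^\star,\eta,\gamma,t,T$.*

The chain $U_t$ is constant from $t=r$ on. Parts 1 and 3(b) thus recover the principal message of DKLPS for generic activations of high degree: $O(1)$ steps and $O(d)$ samples learn exactly the staircase subspace $U_r$.

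**Examples —** Suppose $\mu_1,\dots,\mu_D\ne0$. Appendix A.5 verifies regularity in three cases:

- every target, at times $t\le2$;
- every quadratic target, at all times;
- every chain $\sum_j\alpha_jz_j\prod_{i<j}\mathrm{He}_{k_{ji}}(z_i)$ with $\alpha_j\neq0$ and $k_{j,j-1}\ge1$, at all times. An instance is $z_1+z_1z_2+\mathrm{He}_3(z_2)z_3$.

Some restriction on each of time, width and activation is unavoidable.

**Proposition 3.** *Claim (A) fails in each of the following cases.*

1. *(Time.) For*
$$\begin{aligned}f^\star={}&z_1+z_1z_2+\mathrm{He}_2(z_1)z_3+\mathrm{He}_2(z_2)z_4+z_2z_3z_5\\&+\mathrm{He}_2(z_3)z_6+\big(z_4z_6-\mathrm{He}_2(z_5)\big)z_7,\end{aligned}$$
*we have $e_7\in U_4$. Yet $\|W^4e_7\|=\tilde O(d^{-1/2})$ for all $\sigma,\eta,p,a$.*
2. *(Width.) For $f^\star=z_1+\sum_{j=2}^r\mathrm{He}_{2j-3}(z_1)z_j$, we have $\dim U_2=r$. Yet $X_{2,T}\equiv0$ for all $\sigma$ and $T$ when $p<2r-2$, for example when $r=5$ and $p=6$.*
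3. *(Activation.) For $f^\star=z_1$ and $\sigma=\mathrm{He}_2$, we have $X_{1,T}\equiv0$ for all $p$ and $T$.*

## Conclusion

One conditioning step and one expansion over trees suffice to analyze finitely many giant steps. The staircase subspaces always bound what is learned, but algebraic relations among the overlaps can make learning lag behind them. Our width condition is optimal up to two neurons. We do not claim that the delay or the degree in Theorem 2(3b) is optimal. We leave open whether every activation with $\mu_1,\dots,\mu_D\neq0$ eventually learns $U_r$.

## Appendix A. Gradient descent on the first layer

### A.1 Computing expectations

**Lemma 1.** *Let $\varphi:\mathbb R\to\mathbb R$ and $\psi=\psi\circ\Pi$ be Gaussian square-integrable. Let $\Psi_k$ be the degree-$k$ Taylor term of $x\mapsto\mathbb E\psi(z+x)$. For a unit vector $w$ and $m=\Pi w$,*
$$\mathbb E[\varphi(\langle w,z\rangle)\psi(z)]=\sum_{k\geq0}\mathbb E[\varphi(G)\mathrm{He}_k(G)]\,\Psi_k(m).$$
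*The terms with $k\ge K$ total at most $\|\varphi\|_2\|\psi\|_2\|m\|^K$ in absolute value. For polynomial $\varphi$ and arbitrary $w$, the identity holds with coefficients $\mathbb E\varphi^{(k)}(\|w\|G)$.*

*Proof.* Expanding $\mathbb E\psi(z+xw)=\mathbb E[\psi(z)e^{x\langle w,z\rangle-x^2/2}]$ in $x$ gives $\Psi_k(m)=\mathbb E[\psi\,\mathrm{He}_k(\langle w,z\rangle)]/k!$. The identity follows by expanding $\varphi$ in Hermite polynomials. For the tail, write $\Psi_k(m)=\|m\|^k\Psi_k(m/\|m\|)$ and apply the Cauchy–Schwarz and Bessel inequalities. For general $w$, rescale $\varphi$ and integrate by parts. ∎

**Lemma 2.** *For polynomial targets, $U_{t+1}=U_t+\sum_k\operatorname{span}B_k(U_t,\dots,U_t)$. Hence $U_t$ is spanned by the $v_\tau$ of height at most $t$.*

*Proof.* A vector $u\perp U_t$ is orthogonal to $U_{t+1}$ exactly when the polynomial $x\mapsto\mathbb E\,\partial_uf^\star(x+z^\perp)$ vanishes on $U_t$. Its Gaussian convolution on $U_t$ is $\partial_uF$, and convolution preserves the top-degree part. So the condition says that every $\partial_uF_k$ vanishes on $U_t$. Polarization concludes. ∎

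### A.2 Concentration

Let $Y$ be a function of polynomial growth of a bounded number of standard Gaussians, so that $\|Y\|_q\le q^C$ for $q\ge2$. Let $\bar Y$ be the mean of $N$ independent copies. Symmetrization and Khintchine's inequality give $\|\bar Y-\mathbb EY\|_q\le2\sqrt{q/N}\,\|Y\|_q$. Markov's inequality with $q=\log^2d$ then gives
$$\bar Y=\mathbb EY+\tilde O(N^{-1/2}). \tag{4}$$

Write $w_i^0=\xi_i/\|\xi_i\|$ with $\xi_i$ standard Gaussian, and set $G_i=\Pi\xi_i$. By (4),
$$\sqrt d\,\Pi w_i^0=G_i+\tilde O(d^{-1/2}),\qquad\langle w_i^0,w_j^0\rangle=\tilde O(d^{-1/2})\quad(j\ne i,i'). \tag{5}$$

**Lemma 3.** *Let $H$ be a subspace of bounded dimension, and $z_H$ the projection of $z$ on it. Let the $h_i$ be functions of $z_H$ with $|h_i|\le C(1+\|z_H\|)^C$. Put $S_{ij}=\frac1n\sum_\nu h_i(z^\nu)h_j(z^\nu)$. Decompose $\frac1n\sum_\nu h_i(z^\nu)z^\nu=g_i+\zeta_i$, with $g_i\in H$ and $\zeta_i\perp H$. Then*
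$$g_i=\mathbb E[h_iz]+\tilde O(n^{-1/2}),\qquad S_{ij}=\mathbb E[h_ih_j]+\tilde O(n^{-1/2}),$$
$$\langle\zeta_i,\zeta_j\rangle=\frac dn\Big(S_{ij}+\sqrt{S_{ii}S_{jj}}\;\tilde O(d^{-1/2})\Big).$$

*Proof.* The first two estimates are (4), since $\mathbb E[h_iz]\in H$. Now condition on all the $z_H^\nu$. In an orthonormal basis of $H^\perp$, the coordinates of $(\zeta_i,\zeta_j)$ are $d-\dim H$ independent centered Gaussian pairs, with covariance given by $S/n$. Apply (4) to the products of their normalized entries. ∎

### A.3 Proof of Theorem 1

Initially $\hat f=0$, so we treat one neuron and drop its index. We may assume that $\sigma$ is not constant and $d$ is large. Let $w=w^0$, $m=\Pi w=\tilde O(d^{-1/2})$ and $H=V^\star+\mathbb Rw$. We apply Lemma 1 three times.

- Take $\varphi=\sigma'$ and $\psi=f^\star\Pi z$. Since $\mathbb E\psi(z+x)=\nabla F(x)+F(x)\Pi x$, we get $\Pi\,\mathbb E[hz]=\mu_\ell\nabla F_\ell(m)+O(\|m\|^\ell)$.
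- Take $\varphi(x)=x\sigma'(x)$ and $\psi=f^\star$. We get $\langle w,\mathbb E[hz]\rangle=O(\|m\|^\ell)$.
- Take $\varphi=(\sigma')^2$ and $\psi=(f^\star)^2$. We get $\mathbb Eh^2=\mathbb E[\sigma'(G)^2]\,\mathbb E[(f^\star)^2]+O(\|m\|)=\Theta(1)$.

When $\|m\|\le1/2$, every $y\in H$ satisfies $\|y\|\le C(\|\Pi y\|+|\langle w,y\rangle|)$. Lemma 3 therefore gives $w^1=w+\eta b(g+\zeta)$, with
$$g=\mu_\ell\nabla F_\ell(m)+\tilde O(d^{-\ell/2}+n^{-1/2}),\qquad\|\zeta\|^2=\frac{dS}{n}\big(1+\tilde O(d^{-1/2})\big). \tag{6}$$

*Part 1.* If $S=0$, the neuron does not move. Otherwise let $\omega=\|g\|/\|\zeta\|$. By orthogonality, $\|\eta bg\|\le\omega\|w^1\|$ and $1=\|w\|\le(1+\omega)\|w^1\|$. Hence
$$\|\Pi w^1\|\le(\|m\|+2\omega)\|w^1\|.$$
If $n\ge\log^Kd$ for a large constant $K$, then $S=\Theta(1)$ with high probability, and (6) gives $\omega=\tilde O(\sqrt{n/d^\ell}+d^{-1/2})$. For smaller $n$, Cauchy–Schwarz gives $\|g\|=\sqrt S\,\tilde O(1)$, so $\omega=\tilde O(d^{-1/2})$.

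*Part 2.* Multiply (6) by $\eta b=pb\,d^{(\ell-1)/2}$ and use (5). This gives both estimates. For nonzero $u\in V_\ell$, the polynomial $\langle u,\nabla F_\ell\rangle$ is nonzero. So $Y_i$ almost surely avoids any given proper subspace of $V_\ell$. The dimension count follows because the pairs are independent and $Y_{i'}=-Y_i$. ∎

### A.4 The limit dynamics: proof of Theorem 2, parts 1 and 2

The *state* of a network is the collection of the $m_i=\Pi w_i$ and the $\langle w_i,w_j\rangle$.

The *limit dynamics* starts from unit vectors orthogonal to $V^\star$, equal for twins and otherwise mutually orthogonal. It iterates
$$w_i^{t+1}=w_i^t+\eta b_i\big(\mathbb E[h_iz]+\zeta_i\big),\qquad\langle\zeta_i,\zeta_j\rangle=\gamma\,\mathbb E[h_ih_j], \tag{7}$$
where the $\zeta_i$ are any vectors with these inner products that are orthogonal to $V^\star$ and to all the $w_j^t$. A run of $T$ steps fits in dimension $r+p(T+1)$.

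Stein's lemma and Lemma 1 give, with $c_k=c_k(\|w_i\|^2)$,
$$\mathbb E[h_iz]=\sum_{k\le D}\big(c_k\nabla F_k(m_i)+c_{k+2}F_k(m_i)w_i\big)-\mathbb E[\sigma'(\langle w_i,z\rangle)\hat f(z)z]. \tag{8}$$
By Stein's lemma again, the last term is a linear combination of the $w_j$. By Wick's formula, its coefficients and the $\mathbb E[h_ih_j]$ are polynomial in the state, in $b$ and in the coefficients of $\sigma$.

Thus (7) acts on states by a map $\Phi$ that is polynomial in all these variables. Projecting on $V^\star$ gives
$$m_i^0=0,\qquad m_i^{t+1}=\sum_jA_{ij}^tm_j^t+\eta b_i\sum_{k=1}^Dc_k(\|w_i^t\|^2)\nabla F_k(m_i^t), \tag{9}$$
where $A^t$ is polynomial in $(b,\sigma)$ and equals $I$ at $b=0$.

**Lemma 4.** *At any fixed time, the states of (2) and (7) differ by $\tilde O(d^{-1/2})$.*

*Proof.* At time zero this is (5). If it holds at time $t$, the true state is bounded with high probability. Condition on the past, and apply Lemma 3 with $H=V^\star+\operatorname{span}_j(w_j^t)$. It shows that the next true state is $\Phi$ of the current one, up to $\tilde O(d^{-1/2})$. The polynomial $\Phi$ is Lipschitz on bounded sets, which closes the induction. ∎

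From here on, $w_i^t$ and $m_i^t$ refer to the limit dynamics. By (9), Lemma 2 and induction, $m_i^t\in U_t$. With Lemma 4, this proves part 1.

Lemma 4 also gives the estimate in part 2, with
$$X_{t,T}=\min_{u\in U_t,\ \|u\|=1}\Big(\sum_i\langle u,m_i^T\rangle^2\Big)^{1/2}.$$
Given a basis $u_1,\dots,u_R$ of $U_t$, this is positive exactly when some $R\times R$ minor of $[\langle u_j,m_i^T\rangle]$ is nonzero. Each minor is a polynomial in $b_1,\dots,b_{p/2}$, so it vanishes either identically or on a null set. ∎

### A.5 The rank: proof of Theorem 2, part 3

By polynomiality, it suffices to make $\det[\langle u_j,m_i^T\rangle]_{i,j\le R}$ nonzero for one $b$ in case (a), and for one pair $(b,\sigma)$ in case (b). Since $R\le p/2$, the weights $b_1,\dots,b_R$ are free. We take $b_i=\varepsilon\beta_i$ for $i\le R$, give the remaining pairs weight zero, and let $\varepsilon\to0$.

**Lemma 5.** *Suppose that $x_i^0=0$ and*
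$$x_i^{s+1}=\sum_jA^s_{ij}x_j^s+\delta\sum_k\tilde\lambda^i_{s,k}\nabla F_k(x_i^s),$$
*where $A^s\to I$ and $\tilde\lambda^i\to\lambda^i$ as $\delta\to0$. Then $\delta^{-o(u)}\langle u,x_i^T\rangle\to P_u(\lambda^i)$ for every nonzero $u\in U_t$.*

*Proof.* Multilinearity and induction give $x_i^T=\sum_\tau\delta^{|\tau|}\phi_{i,\tau}(A,\tilde\lambda)\,v_\tau$. The sum is over trees of height at most $T$, and the $\phi_{i,\tau}$ are polynomials. Pairing with $u$ kills the trees with $|\tau|<o(u)$. So $\delta^{-o(u)}\langle u,x_i^T\rangle$ is a polynomial in $(\delta,A,\tilde\lambda)$. When every $A^s=I$, the recursion is (3) with array $\delta\tilde\lambda^i$. This identifies the value at $\delta=0$. ∎

Choose the basis $u_1,\dots,u_R$ adapted to the nested subspaces $\{u\in U_t:o(u)\ge k\}$, with $o(0)=\infty$. Then:

$(\ast)$ A nonzero combination $u$ of basis vectors of one order has that same order, and $P_u$ is the same combination of their $P_{u_j}$.

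By Lemma 5, it is enough to reach limiting arrays at which
$$\Delta(\lambda^1,\dots,\lambda^R)=\det[P_{u_j}(\lambda^i)]_{i,j\le R}$$
is nonzero.

**Case (a) —** Apply Lemma 5 to (9) with $\delta=\varepsilon$. The limiting arrays are $\lambda^i_{s,k}=\eta\beta_i\mu_k$, so
$$\Delta=\det\big[P_{u_j}(\mu)\,(\eta\beta_i)^{o(u_j)}\big].$$
By regularity, $P_{u_j}(\mu)\ne0$. The orders are distinct, since otherwise $(\ast)$ would give a nonzero $u$ with $P_u(\mu)=0$. Hence $\Delta$ is a nonzero polynomial in $\beta$. ∎

**Case (b) —** We first show that $\Delta\not\equiv0$, and then build an activation that realizes a good point.

*Step 1: $\Delta$ is a nonzero polynomial.* Consider the operators $Z_k=\nabla F_k\cdot\nabla$. The commutator of $\partial_v$ with a vector field differentiates its coefficients along $v$. Therefore
$$[\partial_{v_1},[\dots,[\partial_{v_{k-1}},Z_k]\dots]]=(k-1)!\;\partial_{B_k(v_1,\dots,v_{k-1})}.$$
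By induction, $\partial_{v_\tau}$ is a linear combination of products of $|\tau|$ operators $Z_k$.

Let $u\in U_t$ be nonzero, of order $N\le N_t\le T$. Choose $\tau$ with $|\tau|=N$ and $\partial_{v_\tau}\langle u,x\rangle=\langle u,v_\tau\rangle\ne0$. Then some $Z_{k_1}\cdots Z_{k_N}\langle u,x\rangle$ is nonzero at $x=0$. Differentiating (3), last step first, shows that this number is the coefficient of $\lambda_{0,k_1}\cdots\lambda_{N-1,k_N}$ in $\langle u,x^T\rangle$. Hence $P_u\not\equiv0$.

By $(\ast)$ and homogeneity, the $P_{u_j}$ are linearly independent, and so $\Delta\not\equiv0$. Set $\beta_i=\lambda^i_{0,1}/\eta$. Choosing the arrays generically, we have $\Delta\ne0$, and the numbers $s\beta_i^2$, for $1\le s<T$ and $i\le R$, are distinct and nonzero.

*Step 2: batch noise separates the norms.* Take
$$\sigma_\varepsilon=\sum_{k=1}^L\varepsilon^{L-k}\theta_k\frac{\mathrm{He}_k}{k!},\qquad\theta_L=1,$$
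with the other $\theta_k$ to be chosen. By (1),
$$c_k(1+2\varepsilon^2y)=\varepsilon^{L-k}C_k(y),\qquad C_k(y)=\sum_j\theta_{k+2j}\frac{y^j}{j!}. \tag{10}$$
Let $\kappa=\frac12\gamma\eta^2\,\mathbb E[\sigma_0'(G)^2]\,\mathbb E[(f^\star)^2]>0$. Since $\sigma_0=\mathrm{He}_L/L!$, this does not depend on the $\theta_k$ to be chosen. We claim that
$$\|w_i^s\|^2=1+2\varepsilon^2\kappa s\beta_i^2+O(\varepsilon^3). \tag{11}$$

By (7), $w_i^s=w_i^0+O(\varepsilon)$. The terms of $\hat f$ thus cancel between twins to first order, and $\hat f=O(\varepsilon^2)$ in every $L^q$ with $q<\infty$.

Suppose (11) holds at time $s$. Since $L\ge D+4$, equation (10) gives $c_k=O(\varepsilon^2)$ for $k\le D+2$. So $\mathbb E[h_iz]=O(\varepsilon^2)$ by (8). One step of (7) therefore increases the squared norm by
$$\gamma\eta^2b_i^2\,\mathbb Eh_i^2+O(\varepsilon^3)=2\varepsilon^2\kappa\beta_i^2+O(\varepsilon^3),$$
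where we used $w_i^0\perp V^\star$. This proves (11).

*Step 3: interpolation.* Put $x_i^s=m_i^s/\varepsilon$. By (9)–(11), Lemma 5 applies with $\delta=\varepsilon^{L-1}$ and limiting arrays
$$\eta\beta_i\,C_k(\kappa s\beta_i^2).$$
We match these to the arrays of Step 1. At $s=0$ only $k=1$ matters, because $\nabla F_k(0)=0$ for $k\ge2$. There we require $C_1(0)=1$.

Since $C_{k+2}=C_k'$, the requirements prescribe derivatives of order less than $\lceil D/2\rceil$ of $C_1$ and $C_2$, at no more than $RT$ distinct points. The polynomial $C_1$ involves only the odd-indexed $\theta_k$, and $C_2$ only the even-indexed ones. In each, the lowest $\lfloor(L-1)/2\rfloor\ge\lceil D/2\rceil RT$ coefficients are free. Hermite interpolation supplies them, and the determinant is nonzero for small $\varepsilon$. ∎

**The examples —** At $\lambda_{s,k}=\mu_k$, each tree of height at most $t$ enters $x^t$ with a positive integer multiple of a product of $\mu_k$'s. If $t\le2$ or $D\le2$, there is at most one such tree of each size. No cancellation is then possible.

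For a chain, $F=\sum_j\alpha_jx_j\pi_j$ with $\pi_j=\prod_{i<j}x_i^{k_{ji}}$, and $U_t=\operatorname{span}(e_1,\dots,e_{\min(t,r)})$. Give $x_j$ the weight $d_j=1+\sum_ik_{ji}d_i$, which increases strictly with $j$. For $l\ge j$, the monomial $\partial_j(x_l\pi_l)$, if nonzero, has weight $2d_l-1-d_j\ge d_j-1$, with equality only for $l=j$.

By induction on trees, $\langle e_j,v_\tau\rangle=0$ when $|\tau|<d_j$. Moreover, the degree-$d_j$ part $y_j^s$ of the $j$-th coordinate of $x^s$, evaluated at $\lambda_{s,k}=\mu_k$, obeys
$$y_j^{s+1}=y_j^s+\mu_{1+\deg\pi_j}\,\alpha_j\,\pi_j(y^s).$$
By induction on $j$, these increments never change sign, and $y_j^s\ne0$ for $s\ge j$. If $j$ is the first nonzero coordinate of $u\in U_t$, then $o(u)=d_j$ and $P_u(\mu)=\langle u,e_j\rangle y_j^t\ne0$.

### A.6 Limitations of the staircase theorem: proof of Proposition 3

*Time.* Here
$$F=x_1+x_1x_2+x_1^2x_3+x_2^2x_4+x_2x_3x_5+x_3^2x_6+(x_4x_6-x_5^2)x_7.$$
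By Lemma 2, the spaces $U_1,U_2,U_3,U_4$ are spanned by the first $1,3,6,7$ basis vectors. Since every $m_j^2$ lies in $U_2$, equation (9) gives
$$(m^3_{i,4},\,m^3_{i,5},\,m^3_{i,6})=\eta b_i\,c_3(\|w_i^2\|^2)\,(x_2^2,\;x_2x_3,\;x_3^2)\big|_{x=m_i^2}.$$
Every neuron thus lies on the cone $x_4x_6=x_5^2$ at time 3. Since every $m_j^3$ lies in $U_3$,
$$m^4_{i,7}=\eta b_i\,c_3(\|w_i^3\|^2)\,(x_4x_6-x_5^2)\big|_{x=m_i^3}=0.$$
Lemma 4 concludes.

This also locates the gap in the argument of DKLPS. It treats distinct monomials in the learned overlaps as linearly independent functions of $a$. Here two of them coincide.

*Width.* Lemma 2 gives $U_2=V^\star$. Let $J$ be the reflection $z_1\mapsto-z_1$, so that $f^\star\circ J=-f^\star$. If $(w_i^t)$ solves (7) for the second layer $b$, then both $(Jw_i^t)$ and $(w_{i'}^t)$ solve it for $-b$, from the same initial state. Hence $m_{i'}^t=Jm_i^t$. All the $m_i^t$ lie in $\operatorname{span}(e_1,m_1^t,\dots,m_{p/2}^t)$, whose dimension is less than $r$.

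*Activation.* Here $c_1\equiv0$ and $F=F_1$, so (9) gives $m_i^t=0$ at all times. ∎
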